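# Critical Vertices and the Unique Low Rank Completability of Matrices and Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the completions of a generic symmetric matrix of rank $d\ge 2$ and order greater than $d$ from a set of entries which determines it locally. A row is *critical* if local uniqueness is lost when it is deleted together with the corresponding column. Jackson, Jordán and Tanigawa proved that the completion is unique when no row is critical.

We show that, if at most $d$ rows are critical, then the completion is unique exactly when the graph of known entries is $d$-connected. This fails for $d+1$ critical rows. If the graph is $d$-connected and $t\ge d$ rows are critical, then the completions correspond bijectively to the congruence classes of solutions of an explicit system on those rows. There are at most $2^{dt}$ of them, whatever the order of the matrix.

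For generic rectangular matrices of rank $d\ge2$, local uniqueness implies global uniqueness if at most $d+1$ columns are critical. No condition on the rows is needed, and $d+1$ is best possible. For generic tensors of order at least three with a locally unique rank $d$ decomposition, we show that global uniqueness reduces to the rank one case if two directions contain no critical slice. The same holds for symmetric tensors whose pattern is connected and has no critical index.

## 1 Introduction

We ask when a symmetric matrix of low rank is determined by some of its entries, and how many completions it can have otherwise. Following Singer and Cucuringu [18], we record the known positions as the edges of a graph $G=(V,E)$, which may have loops but has no parallel edges. Throughout, $d\ge 2$ is an integer and $\mathbb F\in\{\mathbb R,\mathbb C\}$.

A *realisation* is a map $p:V\to\mathbb F^d$. Its Gram matrix is $M(p)=(\langle p_u,p_v\rangle)_{u,v\in V}$, where $\langle x,y\rangle=x^\top y$. The real Gram matrices are the positive semidefinite matrices of rank at most $d$, and the complex ones are all symmetric matrices of rank at most $d$. Two realisations are *equivalent* if their Gram matrices agree on $E$, and *congruent* if they agree everywhere. A *completion* of $(G,p)$ is the Gram matrix of a complex realisation equivalent to $p$. We call $p$ *generic* if its coordinates are algebraically independent over $\mathbb Q$.

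The graph $G$ is *locally completable* if a generic realisation has finitely many completions. It is *globally completable in $\mathbb F^d$* if, for every generic $p:V\to\mathbb F^d$, all equivalent $q:V\to \mathbb F^d$ are congruent to $p$. Local completability is decided by a rank computation. Global completability is harder to handle, and in $\mathbb R^2$ it is not even a generic property [10].

Call a vertex $v$ *redundant* if $G-v$ is locally completable, and *critical* otherwise. The main theorem of Jackson, Jordán and Tanigawa [10, Theorem 31] says that a graph with at least $d+1$ vertices, none of them critical, is globally completable in $\mathbb R^d$. It is the counterpart of a theorem of Tanigawa [19] on rigid frameworks.

Two recent papers go further. Garamvölgyi, Jackson, Jordán and Villányi [4, Lemma 1.5(b)] prove a version for rectangular matrices in which every row and every column is redundant. Garamvölgyi, Jackson and Jordán [3, Theorems 3.3 and 3.4] allow $D-1$ exceptional vertices for rigid frameworks in $\mathbb R^D$, and also treat a single pair of vertices. For graphs with a loop at every vertex, their result on global rigidity allows $d-2$ critical vertices in our setting.

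We treat an arbitrary number of critical vertices. Let $G$ be locally completable, with at least $d+1$ vertices, $t$ of them critical. We prove the following.

- If $t\le d$, then $G$ is globally completable if and only if it is $d$-connected. This fails for $t=d+1$, where we give a different combinatorial criterion (Theorem 8 and Corollary 10).
- If $G$ is $d$-connected and $t\ge d$, then the generic completion problem reduces exactly to a problem on the critical vertices, and there are at most $2^{dt}$ completions (Theorems 6 and 8). Exponential growth in $t$ does occur.
- Global completability can be decided by a randomised algorithm which is fixed-parameter tractable in $t$ and $d$ (Corollary 11).

The bound comes from a result on individual entries, which needs neither connectivity nor local completability of the whole graph (Theorem 7).

We also show that redundancy is only needed in some directions. A locally completable rectangular pattern with at most $d+1$ critical columns is globally completable, even if every row is critical (Theorem 12). For a locally completable tensor pattern of order at least three, redundancy in two directions reduces global completability to the rank one case. For connected symmetric patterns, redundancy of every vertex does the same (Theorem 13). The closest earlier results on tensors, by Cruickshank, Mohammadi, Nixon and Tanigawa [2] and by Hamaguchi and Tanigawa [6], obtain such a reduction from identifiability criteria for secant varieties.

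Several ingredients come from earlier work. The use of algebraic independence follows [9, 10]. In particular, [10, Section 4] shows that the neighbours of a redundant vertex move by a linear map. Our reduced problem resembles the clique graph of Jordán and Villányi [11]. The proof of Theorem 7 uses the transfer of stresses of Connelly [1], the shared stress kernel of Gortler, Healy and Thurston [5], and a comparison of stresses from [3]. The case $t=d$ of Theorem 7 and part (a) of Theorem 8 are direct analogues of the results of [3].

Section 2 collects the algebraic tools. Section 3 gives the reduction to the critical vertices, and Section 4 bounds the number of values of individual entries. We combine these in Section 5 to prove the main theorem. Sections 6 and 7 deal with rectangular matrices and tensors. Section 8 contains examples showing that the hypotheses are needed.

## 2 Preliminaries

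### 2.1 Linked pairs and determinantal varieties

Put $f_G(p)=(\langle p_u,p_v\rangle)_{uv\in E}$. A pair $uv$, possibly with $u=v$, is *linked* in $G$ if adding it to $G$ does not raise the generic rank of the Jacobian of $f_G$. By the Jacobian criterion, this holds if and only if $\langle p_u,p_v\rangle$ is algebraic over $\mathbb Q(f_G(p))$ for generic $p$. A graph is locally completable if and only if every pair is linked. This agrees with the definition in [10, 18].

A *separator* is a possibly empty vertex set whose deletion disconnects the graph. A graph is *$d$-connected* if it has at least $d+1$ vertices and no separator of size less than $d$. We shall use the fact that two realisations with the same Gram matrix of rank $d$ differ by an orthogonal transformation.

For $t\ge d$, let $\delta(t,d)$ be the degree of the variety $\mathcal D$ of complex symmetric $t\times t$ matrices of rank at most $d$. Harris and Tu [7] showed that

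$$\delta(t,d)=\prod_{a=0}^{t-d-1}\binom{t+a}{t-d-a}\Big/\binom{2a+1}{a}.$$

In particular $\delta(d,d)=1$. Bézout's inequality [8] says that an intersection of affine varieties has at most as many irreducible components as the product of their degrees. A general affine subspace of codimension $\dim \mathcal D\le dt$ meets $\mathcal D$ in $\delta(t,d)$ points. Its preimage under the Gram map is defined by $\dim\mathcal D$ quadrics and has at least $\delta(t,d)$ components. Hence $\delta(t,d)\le 2^{dt}$.

### 2.2 Fields of definition

In this subsection $p$ is generic, and polynomials have rational coefficients.

**Lemma 1.** *Let $f$ and $h$ be tuples of polynomials, and suppose that the entries of $h(p)$ are algebraic over $L=\mathbb Q(f(p))$. Then $h$ takes finitely many values on the complex realisations $q$ with $f(q)=f(p)$. For each such $q$, the entries of $h(q)$ are algebraic over $L$, and there is a generic $q'$ with $f(q')=f(p)$ and $h(q')=h(q)$.*

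*Proof.* Since $p$ is generic, $g(p)\mapsto g(q)$ is a ring homomorphism $\mathbb Q[p]\to\mathbb C$. It fixes $\mathbb Q[f(p)]$, so it extends to a homomorphism $L[p]\to\mathbb C$ fixing $L$. Its restriction to $L[h(p)]$, which is a finite field extension of $L$, is one of the finitely many $L$-embeddings of this field in $\mathbb C$. Extend this embedding to an embedding $\sigma:\mathbb Q(p)\to\mathbb C$ and put $q'=\sigma(p)$. $\square$

For $X\subseteq V$, let $F_X$ be the algebraic closure of $\mathbb Q(p|_X)$ in $\mathbb C$. Thus $F_\emptyset=\overline{\mathbb Q}$.

**Lemma 2.** (a) *$F_X\cap F_Y=F_{X\cap Y}$ for all $X,Y\subseteq V$.*

(b) *If $X,Y,Z$ are disjoint, then $F_{Z\cup X}$ and $F_{Z\cup Y}$ are linearly disjoint over $F_Z$. In particular, suppose that $\langle\alpha,\beta\rangle=\langle\alpha',\beta'\rangle$, where $\alpha,\alpha'\in F_{Z\cup X}^d$ and $\beta,\beta'\in F_{Z\cup Y}^d$. If each of $\alpha'$ and $\beta'$ has linearly independent entries over $F_Z$, then $\alpha=B\alpha'$ for some $B\in GL_d(F_Z)$.*

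*Proof.* Let $\gamma\in F_X\cap F_Y$. By submodularity, the transcendence degree of $\mathbb Q(p|_{X\cap Y},\gamma)$ is at most $d|X|+d|Y|-d|X\cup Y|=d|X\cap Y|$. This gives (a).

Algebraically independent extensions of an algebraically closed field are linearly disjoint [14, Chapter VIII, §4]. So the equation in (b) gives $\sum_j\alpha_j\otimes\beta_j=\sum_j\alpha'_j\otimes\beta'_j$ over $F_Z$. The right hand side has rank $d$, so the entries of $\alpha$ and of $\alpha'$ span the same space. $\square$

The next lemma only uses that $f_{G-z}$ is a subtuple of $f_G$ which does not involve $p_z$. It therefore also applies to the hypergraphs of Section 7.

**Lemma 3.** *Let $Z\subseteq V$ and let $h$ be a polynomial. Suppose that $h(p)$ is algebraic over $\mathbb Q(f_G(p))$, and over $\mathbb Q(f_{G-z}(p))$ for every $z\in V\setminus Z$. Then $h(q)\in F_Z$ for every $q$ equivalent to $p$.*

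*Proof.* By Lemma 1, $h(q)$ lies in $F_V$ and in $F_{V-z}$ for every $z\notin Z$. Now apply Lemma 2(a). $\square$

## 3 The Core of a Graph

In this section $G$ is locally completable and $d$-connected, $p$ is generic, and $Z$ is a set of at least $d$ vertices which contains every critical vertex.

Let $C$ be a component of $G-Z$ and choose a root $r\in C$. Let $C^0$ and $C^1$ be the sets of vertices which can be reached from $r$ by a walk in $C$ of even and odd length, respectively. Let $X_C$ and $Y_C$ be the sets of vertices of $Z$ with a neighbour in $C^0$ and $C^1$, respectively. We choose $r$ so that $|X_C|\ge|Y_C|$. If $C$ is not bipartite, then $C^0=C^1=C$ and $X_C=Y_C$. A component with a loop counts as non-bipartite.

**Lemma 4.** *$|X_C|\ge d$ for every component $C$ of $G-Z$.*

*Proof.* If $C$ is not bipartite, then $X_C$ is either $Z$ or a separator, and the claim follows.

Suppose that $C$ is bipartite and $|X_C|<d$. Choose nonzero $x,y\in F_Z^d$ with $x\perp p(X_C)$ and $y\perp p(Y_C)$. For small $s$ put $A_s=I+syx^\top$. Then $A_s$ fixes $p(X_C)$ pointwise and $A_s^\top$ fixes $p(Y_C)$ pointwise. Applying $A_s^{-\top}$ on $C^0$ and $A_s$ on $C^1$ therefore gives an equivalent realisation. It moves $p_r$ to

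$$p_r-\frac{s\langle y,p_r\rangle}{1+s\langle x,y\rangle}\,x .$$

We have $\langle y,p_r\rangle\ne0$ by genericity, and the spanning set $p(Z)$ stays fixed. So there are infinitely many completions, a contradiction. $\square$

**Proposition 5.** *Let $q$ be a complex realisation equivalent to $p$. For every component $C$ of $G-Z$ there is an $A_C\in GL_d(\mathbb C)$ with*

$$q_v=A_Cp_v\quad(v\in X_C\cup C^1),\qquad q_v=A_C^{-\top}p_v\quad(v\in Y_C\cup C^0).\tag{1}$$

*Proof.* By Lemma 1, $q$ is congruent to a generic realisation, so any $d$ of its vectors are linearly independent. By Lemma 3, the matrix $M(q|_Z)$ has entries in $F_Z$. Since $F_Z$ is algebraically closed, this matrix is the Gram matrix of a map $Z\to F_Z^d$. The conclusion is invariant under orthogonal transformations of $q$, so we may assume that $q_z\in F_Z^d$ for all $z\in Z$.

For $v\notin Z$ and $z\in Z$, Lemma 3 gives $\langle q_v,q_z\rangle\in F_{Z+v}$. As $q(Z)$ spans, we get $q_v\in F_{Z+v}^d$.

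We claim that $q_v=B_vp_v$ for some $B_v\in GL_d(F_Z)$. If $v$ has a neighbour $u\neq v$ outside $Z$, this follows from Lemma 2(b) applied to $\langle q_v,q_u\rangle=\langle p_v,p_u\rangle$. Otherwise $v$ has $d$ neighbours in $Z$ by Lemma 4. Let $P$ and $Q$ be the matrices whose columns are their positions in $p$ and $q$. Then $Q^\top q_v=P^\top p_v$, and we take $B_v=Q^{-\top}P^\top$.

The coordinates of $p|_{V\setminus Z}$ are algebraically independent over $F_Z$, so the edge equations are polynomial identities in these coordinates. An edge $uv$ of $G-Z$ gives $B_u^\top B_v=I$. This includes the case of a loop, because $B_v^\top B_v$ is symmetric. An edge $vz$ with $v\notin Z$ and $z\in Z$ gives $B_v^\top q_z=p_z$. Hence (1) holds with $A_C=B_r^{-\top}$. $\square$

The *core* of $G$ on $Z$ is the following pair $(H,\mathcal X)$. The graph $H$ is obtained from $G[Z]$ by adding, for each component $C$, all edges $xy$ with $x\in X_C$ and $y\in Y_C$. This includes loops when $x=y$. The family $\mathcal X$ consists of the sets $X_C$.

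A *core solution* is a map $q:Z\to\mathbb F^d$ such that

1. $f_H(q)=f_H(p|_Z)$, and
2. for every $X\in\mathcal X$ there is an $A\in GL_d(\mathbb F)$ with $q_x=Ap_x$ for all $x\in X$.

These conditions involve only the core and $p|_Z$.

**Theorem 6.** *Let $G$ be locally completable and $d$-connected, let $Z$ be a set of at least $d$ vertices containing the critical ones, and let $p:V\to\mathbb F^d$ be generic. Restriction to $Z$ is a bijection from the realisations in $\mathbb F^d$ equivalent to $p$ onto the core solutions. Two of these realisations are congruent if and only if their restrictions are.*

*Proof.* Let $q$ be equivalent to $p$. Since $p(X_C)$ spans, the matrix $A_C$ in (1) is determined by $q|_Z$ and has entries in $\mathbb F$. So (1) shows that $q|_Z$ is a core solution and that it determines $q$.

Conversely, let $q$ be a core solution and let $A_C$ be the matrix belonging to $X_C$. For $y\in Y_C$ we have $\langle A_Cp_x,q_y\rangle=\langle p_x,p_y\rangle$ for all $x\in X_C$. Hence $q_y=A_C^{-\top}p_y$. If $C$ is not bipartite, then $X_C=Y_C$, and so $A_C=A_C^{-\top}$. Thus (1) consistently defines an extension of $q$ to $V$, and this extension satisfies every edge equation.

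Finally, let $q$ and $\tilde q$ be equivalent to $p$ and have congruent restrictions. As $q(Z)$ spans, $\tilde q|_Z=Oq|_Z$ for an orthogonal matrix $O$. Injectivity gives $\tilde q=Oq$. $\square$

## 4 The Values of Linked Entries

We now bound the number of values that individual entries can take. The graph need not be locally completable here.

**Theorem 7.** *Let $G=(V,E)$ be a graph and let $Z\subseteq V$ with $|Z|=t\ge d$. Let $J$ be a set of pairs from $Z$, each of which is linked in $G$ and in $G-z$ for every $z\in V\setminus Z$. If $p$ is generic, then the tuple $(M_{uv})_{uv\in J}$ takes at most $\delta(t,d)$ values as $M$ ranges over the completions of $(G,p)$. In particular, these entries are uniquely determined when $t=d$.*

*Proof.* Write $q^1,\dots,q^d\in\mathbb C^V$ for the coordinate vectors of a realisation $q$. A *$G$-matrix* is a complex symmetric $V\times V$ matrix which vanishes outside the positions in $E$. For a $G$-matrix $\Lambda$, the function $\sum_a (q^a)^\top\Lambda q^a$ is a linear combination of the entries of $f_G(q)$, and its gradient is $(2\Lambda q^a)_a$. A *stress* of $q$ is a $G$-matrix which annihilates every $q^a$. Thus the stresses correspond to the row dependences of the Jacobian of $f_G$. Let $K$ be the intersection of the kernels of the stresses of $p$.

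Let $\mathcal U$ be the set of all $q$ with $q^1,\dots,q^d\in K$ such that $q(Z)$ spans $\mathbb C^d$, and such that the Jacobians of $f_G$ and of all $f_{G-z}$ have their generic ranks at $q$. This is an open subset of $K^d$. The stress space of any $q\in\mathcal U$ contains that of $p$ and has the same dimension, so the two are equal.

Every generic $q$ equivalent to $p$ lies in $\mathcal U$. Indeed, the differentials of $f_G$ at $p$ and at $q$ both map onto the tangent space at $f_G(p)$ of the Zariski closure of the image of $f_G$. Hence $p$ and $q$ have the same stresses. By Lemma 1, it suffices to bound the number of values on such $q$.

Call a $G$-matrix $\Lambda$ *local* if $\Lambda x$ is supported on $Z$ for all $x\in K$. For $e=uv$, let $E_e$ be the symmetric matrix with $x^\top E_ex=x_ux_v$.

*Claim. For all $q\in\mathcal U$ and $e\in J$ there is a local $G$-matrix $\Lambda$ with $(E_e-\Lambda)q^a=0$ for all $a$.*

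Since $e$ is linked in $G$ and the Jacobian has its generic rank at $q$, some $G$-matrix $\Lambda$ satisfies these equations. For the same reason, for each $z\notin Z$ they are satisfied by a $G$-matrix $\Lambda_z$ whose row $z$ is zero. Then $\Lambda-\Lambda_z$ is a stress of $q$, so it annihilates $K$. Thus $(\Lambda x)_z=(\Lambda_zx)_z=0$ for all $x\in K$. This proves the claim.

Let $K_Z=\{x|_Z:x\in K\}$, and let $\mathcal S$ be the space of symmetric $Z\times Z$ matrices with columns in $K_Z$. If $\Lambda$ is local, then $x^\top\Lambda y$ depends only on $x|_Z$ and $y|_Z$ for $x,y\in K$. So $\Lambda$ defines a linear functional $\ell_\Lambda$ on $\mathcal S$ with

$$\ell_\Lambda(M(q|_Z))=\sum_a (q^a)^\top\Lambda q^a\qquad(q\in K^d).$$

The right hand side depends only on $f_G(q)$. Hence, for every generic $q$ equivalent to $p$, the matrix $M(q|_Z)$ lies in $\mathcal D\cap\mathcal L$, where

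$$\mathcal L=\{M\in\mathcal S:\ \ell_\Lambda(M)=\ell_\Lambda(M(p|_Z))\text{ for all local }\Lambda\}.$$

Since $\mathcal L$ is an affine subspace, $\mathcal D\cap\mathcal L$ has at most $\delta(t,d)$ irreducible components. It remains to show that each $M_e$, $e\in J$, is constant on any component $\Gamma$ containing such a matrix.

The matrices of rank $d$ in $\mathcal S$ form a manifold $\mathcal N$, which is open in $\mathcal D\cap\mathcal S$. The map $\mu:\mathcal U\to\mathcal N$ given by $\mu(q)=M(q|_Z)$ is a submersion. This is because the restriction $K\to K_Z$ is onto, and $GL(K_Z)$ acts transitively both on independent $d$-tuples and on $\mathcal N$. Therefore $\Gamma\cap\mu(\mathcal U)$ is a nonempty open subset of $\Gamma$ in the Euclidean topology.

Take a smooth point $\mu(q)$ of $\Gamma$ in this subset, and let $\Lambda$ be given by the claim. The function $(M_e-\ell_\Lambda)\circ\mu$ has zero differential at $q$. So $M_e-\ell_\Lambda$ has zero differential on $\mathcal N$ at $\mu(q)$. As $\ell_\Lambda$ is constant on $\Gamma$, the differential of $M_e|_\Gamma$ vanishes at $\mu(q)$. This holds on a nonempty open subset of the irreducible variety $\Gamma$, so $M_e$ is constant on $\Gamma$. $\square$

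## 5 Few Critical Vertices Imply Few Completions

The following is our main theorem. The case $t=0$, $\mathbb F=\mathbb R$ is [10, Theorem 31].

**Theorem 8.** *Let $d\ge2$ and let $G$ be a locally completable graph with at least $d+1$ vertices, $t$ of which are critical.*

(a) *If $t\le d-2$, then $G$ is globally completable in $\mathbb F^d$.*

(b) *If $t\le d$, then $G$ is globally completable in $\mathbb F^d$ if and only if it is $d$-connected.*

(c) *If $t\ge d$ and $G$ is $d$-connected, then every generic realisation has at most $\delta(t,d)\le 2^{dt}$ completions.*

We need one more observation, which is standard in rigidity theory.

**Lemma 9.** *Let $S$ be a separator of a graph $G$. If $|S|\le d-2$, then $G$ is not locally completable. If $|S|\le d-1$, then $G$ is not globally completable in $\mathbb F^d$.*

*Proof.* Let $p$ be real and generic, and let $a$ and $b$ lie in different components of $G-S$. Choose a plane, respectively a line, $\Pi$ which is orthogonal to $p(S)$ and defined over $\mathbb Q(p|_S)$. Both $p_a$ and $p_b$ have nonzero projections onto $\Pi$. Rotate, respectively negate, the $\Pi$-coordinates of all points in the component containing $a$. This preserves equivalence and gives infinitely many values, respectively a second value, for the entry $ab$. $\square$

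*Proof of Theorem 8.* Suppose that $G$ is $d$-connected. Choose a set $Z$ of $\max\{t,d\}$ vertices containing the critical ones. Theorem 7 applies to the set of all pairs from $Z$. So the $Z\times Z$ block of a completion takes at most $\delta(|Z|,d)$ values. By Theorem 6 over $\mathbb C$, this block determines the completion. This proves (c) and sufficiency in (b). Necessity follows from Lemma 9.

For (a), suppose that $G$ has a separator $S$ with $|S|\le d-1$. Lemma 9 gives $|S|=d-1$. For each $s\in S$, the set $S-s$ is a separator of $G-s$, so $s$ is critical by Lemma 9. Hence $t\ge d-1$. Thus $t\le d-2$ implies that $G$ is $d$-connected, and (b) applies. $\square$

The first case beyond (b) also has a combinatorial answer.

**Corollary 10.** *Let $G$ be locally completable and $d$-connected, with a set $Z$ of exactly $d+1$ critical vertices and core $(H,\mathcal X)$. Then $G$ is globally completable in $\mathbb F^d$ if and only if $Z\in\mathcal X$ or every two distinct vertices are adjacent in $H$.*

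*Proof.* By Theorem 6, we may work with core solutions. There are finitely many over $\mathbb C$, up to congruence.

Suppose that $Z\in\mathcal X$. The core solutions are the maps $Ap|_Z$ with $A$ invertible for which $S=A^\top A$ satisfies $p_u^\top Sp_v=p_u^\top p_v$ for all edges $uv$ of $H$. These equations define an affine space of symmetric matrices containing $I$. Its invertible members give distinct completions, so it equals $\{I\}$.

Suppose that $Z\notin\mathcal X$. Then all sets in $\mathcal X$ have size $d$. So condition 2 holds for every map $q$ in which any $d$ vectors are independent.

If distinct $u,v$ are non-adjacent in $H$, then reflecting $p_v$ in the span of $p(Z-u-v)$ gives a second core solution. Otherwise only diagonal entries of $M(q|_Z)$ can be unknown. If two were unknown, the single equation $\det M=0$ would have infinitely many solutions near $M(p|_Z)$, all coming from core solutions. If one is unknown, this equation is linear in it with a nonzero coefficient, and so determines it. $\square$

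**Corollary 11.** *There are a computable function $\varphi$ and a bounded-error randomised algorithm which decides whether a graph with $n$ vertices, $t$ of them critical, is globally completable in $\mathbb R^d$ in time $\mathrm{poly}(n,d)+\varphi(t,d)$.*

*Proof.* Graphs with at most $d$ vertices are globally completable only if all entries are known, so assume $n>d$. Test local completability and find the critical vertices by evaluating Jacobian ranks at random points [18]. Reject if $G$ is not locally completable or not $d$-connected. Otherwise construct a core on $\max\{t,d\}$ vertices.

Consider the set of real $p|_Z$ which have a core solution not congruent to $p|_Z$. It is semialgebraic over $\mathbb Q$, so it contains a generic point if and only if it has nonempty interior. This is decidable by Tarski's theorem [20], in time depending only on $t$ and $d$. Theorem 6 completes the proof. $\square$

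## 6 Rectangular Matrices

Let $G=(U,W;E)$ be a bipartite graph. We now let $M(p)$ denote the $U\times W$ matrix $(\langle p_u,p_w\rangle)$. Defining local and global completability with respect to this matrix gives the notions of local and global *bicompletability* of [10]. We call the vertices of $W$ *columns*. A column $w$ is *critical* if $G-w$ is not locally bicompletable.

**Theorem 12.** *Let $d\geq 2$ and let $G=(U,W;E)$ be locally bicompletable, with $|U|\ge d$ and $|W|\ge d+1$. If at most $d+1$ columns are critical, then $G$ is globally bicompletable in $\mathbb F^d$.*

*Proof.* Choose a set $Z$ of $d+1$ columns containing the critical ones. Let $p$ be generic, let $M=M(p)$, and let $M'$ be a completion. By Lemma 1, $M'$ has rank $d$ and all its $d\times d$ minors are nonzero. Let $R$ and $R'$ be the column spaces of $M$ and $M'$. Each column $w$ has at least $d$ neighbours, since otherwise $p_w$ could be moved to give infinitely many completions.

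By Lemma 3, the columns of $M'$ indexed by $Z$ have entries in $F_{U\cup Z}$. So $R'$ is defined over this field. Let $w\in W\setminus Z$, and let $c$ be a linear form over $F_{U\cup Z}$ which vanishes on the restriction $R'|_{N(w)}$. Since $M$ and $M'$ agree on $E$, we have $\sum_{u\in N(w)}c_u\langle p_u,p_w\rangle=0$. The coordinates of $p_w$ are algebraically independent over $F_{U\cup Z}$, so $\sum_u c_up_u=0$. Thus $c$ vanishes on $R|_{N(w)}$. Both restrictions have dimension $d$, and hence $R|_{N(w)}=R'|_{N(w)}$. It follows that both $R$ and $R'$ lie in the linear space

$$K=\{x\in\mathbb C^U:\ x|_{N(w)}\in R|_{N(w)}\text{ for all }w\in W\setminus Z\}.$$

For $j\in Z$, let $a_j$ and $a'_j$ be the $j$-th columns of $M$ and $M'$. There are relations $\sum_j\lambda_ja_j=0$ and $\sum_j\lambda'_ja'_j=0$ in which all coefficients are nonzero. For small $s$ put

$$a_j(s)=\frac{\lambda_ja_j+s\lambda'_ja'_j}{\lambda_j+s\lambda'_j}.$$

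The vector $a_j(s)$ lies in $K$ and has the prescribed entries of column $j$. Moreover $\sum_j(\lambda_j+s\lambda'_j)a_j(s)=0$. So these $d+1$ vectors span a space $R(s)\subseteq K$ of dimension at most $d$.

For small $s$ and $w\notin Z$, the restriction $R(s)|_{N(w)}$ has dimension $d$ by continuity. It therefore equals $R|_{N(w)}$. So every column outside $Z$ can be completed by a vector of $R(s)$, and the vectors $a_j(s)$ extend to a completion.

There are only finitely many completions, so $a_j(s)$ is constant. Since

$$a_j(s)-a_j=\frac{s\lambda'_j}{\lambda_j+s\lambda'_j}\,(a'_j-a_j),$$

we get $a'_j=a_j$ for all $j\in Z$. Thus $R'=R$. A vector of $R$ is determined by any $d$ of its entries, so $M'=M$. $\square$

## 7 Tensors

Let $k\ge3$. We use the two models of [2, 6]. In the *partite* model, $V$ is partitioned into $V_1,\dots,V_k$, and a *position* is an element of $V_1\times\dots\times V_k$. In the *symmetric* model, a position is a multiset of $k$ vertices. In both models $G=(V,E)$ is a hypergraph whose edges are the known positions.

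For a realisation $q$ and a position $b$, put $T_b^i(q)=\prod_{v\in b}q_v^i$. The rank one tensors $T^1(q),\dots,T^d(q)$ are the *terms* of $q$. We put $f_G(q)=(\sum_iT^i_e(q))_{e\in E}$, and call $q$ equivalent to $p$ if $f_G(q)=f_G(p)$.

We say that $G$ is *locally completable in rank $d$* if, for generic $p$, every $T_b^i(p)$ is algebraic over $\mathbb Q(f_G(p))$. This is the local rigidity of [2, 6], and is again a rank condition on the Jacobian. A vertex $v$ is *redundant* if $G-v$ is locally completable in rank $d$. We say that $G$ is *globally completable in rank $d$ over $\mathbb F$* if, for all generic $p$ over $\mathbb F$, every equivalent $q$ over $\mathbb F$ has the same terms as $p$ up to order. We also use this definition in rank one, where for partite patterns it is decided by a lattice index [12].

**Theorem 13.** *Let $k\ge3$ and $d\ge2$, and let $G$ be locally completable in rank $d$. Suppose that either*

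(i) *$G$ is partite, $|V_1|,|V_2|\ge2$, and all vertices of $V_1\cup V_2$ are redundant; or*

(ii) *$G$ is symmetric and connected, $|V|\ge2$, and all vertices are redundant.*

*If $p$ is generic and $q$ is equivalent to $p$, then there is a permutation $\pi$ with*

$$T_e^{\pi(i)}(q)=T_e^i(p)\qquad(e\in E,\ 1\le i\le d).\tag{2}$$

*Consequently $G$ is globally completable in rank $d$ over $\mathbb F$ if and only if it is globally completable in rank one over $\mathbb F$.*

The last assertion follows from the first. By (2), each term of $q$ is a rank one completion of a term of $p$. Conversely, a second rank one completion of one term can be substituted for that term. We prove (2) separately in the two models.

### 7.1 The partite model

*Proof of Theorem 13(i).* Put $Y=V_3\cup\dots\cup V_k$ and $\tau_b^j=T_b^j(q)$. By Lemma 1, $\tau^j_b$ is nonzero and algebraic over $\mathbb Q(f_G(p))$. By Lemma 3, it lies in $F_{Y\cup b}$.

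The derivation $\theta_v^i=p_v^i\,\partial/\partial p_v^i$ of $\mathbb Q(p)$ extends uniquely to $F_V$. It preserves each field $F_X$, and vanishes on $F_X$ when $v\notin X$. The derivation $\sum_{v\in V_1}\theta_v^i-\sum_{w\in V_2}\theta_w^i$ vanishes on $f_G(p)$, and hence on every $\tau_b^j$. So for $b=(v,w,y)$, with $v\in V_1$ and $w\in V_2$, we may define

$$a_b^{ij}=\frac{\theta_v^i\tau_b^j}{\tau_b^j}=\frac{\theta_w^i\tau_b^j}{\tau_b^j}\in F_{Y\cup b}.$$

We claim that $a_b^{ij}$ does not depend on $b$. Let $b'=(v,w',y')$ and choose $v'\in V_1-v$. Since $T^j(q)$ has rank one,

$$\tau^j_{b}\,\tau^j_{(v',w',y')}=\tau^j_{b'}\,\tau^j_{(v',w,y)}.$$

The derivation $\theta_v^i$ vanishes on the second factor on each side. Hence $a_b^{ij}=a_{b'}^{ij}$. The same argument applies to two positions with a common vertex in $V_2$, and the claim follows.

Write $a^{ij}$ for the common value. Applying Lemma 2(a) to two positions which differ in both $V_1$ and $V_2$ gives $a^{ij}\in F_Y$.

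Let $e\in E$ and let $v$ be its vertex in $V_1$. The operators $\theta_v^1,\dots,\theta_v^d$ are $F_Y$-linear. The element $\tau_e^j$ is a joint eigenvector with eigenvalue $a^j=(a^{1j},\dots,a^{dj})$. The element $T_e^i(p)$ is a joint eigenvector whose eigenvalue is the $i$-th unit vector.

We have $\sum_j\tau_e^j=\sum_iT_e^i(p)$, and distinct joint eigenspaces are independent. So each of the $d$ unit vectors occurs among $a^1,\dots,a^d$. Let $a^{\pi(i)}$ be the $i$-th unit vector. Then $\pi$ is a permutation which does not depend on $e$, and comparing eigenspace components gives (2). $\square$

### 7.2 The symmetric model

*Proof of Theorem 13(ii).* The number $(p_v^i)^k$ is an entry of a term, so every coordinate of $p$ is algebraic over $\mathbb Q(f_G(p))$. By Lemma 1, there are finitely many equivalent realisations and $q$ is generic. By Lemma 3, $q_v\in F_{\{v\}}^d$ for every $v$.

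Say that $v$ is *aligned* with a permutation $\pi$ if $q_v^{\pi(i)}/p_v^i\in\overline{\mathbb Q}$ for all $i$. Suppose that $v$ is aligned with $\pi$ and has multiplicity $m\ge1$ in an edge $e$. The elements $(p_v^i)^m$ are linearly independent over $F_{V-v}$. Comparing their coefficients in the equation of $e$ gives (2) for this edge. For any other vertex $u$ of $e$, a power of $q_u^{\pi(i)}/p_u^i$ then lies in $F_{\{u\}}\cap F_{V-u}=\overline{\mathbb Q}$. So $u$ is also aligned with $\pi$. As $G$ is connected, it suffices to find one aligned vertex.

Write $x^{[m]}$ for the coordinatewise $m$-th power of a vector $x$. Call an edge *mixed* if it has at least two distinct vertices. If $v$ has multiplicity $m\ge1$ in a mixed edge, then Lemma 2(b) gives

$$q_v^{[m]}=Bp_v^{[m]}\quad\text{for some }B\in GL_d(\overline{\mathbb Q}).\tag{3}$$

If $B$ is a monomial matrix, then $v$ is aligned. We consider three cases, each assuming that the earlier ones do not hold.

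*Case 1: Some edge $e$ has at least three distinct vertices.* Let $u,v$ be two of them, and take $B$ from (3). Comparing the coefficients of $(p_v^i)^m$ in the equation of $e$ gives

$$\sum_jB_{ji}\,\alpha_j\beta_j=\alpha\beta .$$

Here $\alpha_j$ is a power of $q_u^j$, $\beta_j$ is the product of the remaining factors of $T^j_e(q)$, and $\alpha,\beta$ are the corresponding parts of $T_e^i(p)$. Regard both sides as tensors in $F_{\{u\}}\otimes F_{V-u-v}$, by Lemma 2(b). Since $q$ is generic, the $\alpha_j$ are linearly independent over $\overline{\mathbb Q}$, and so are the $\beta_j$. The rank of the left hand side is therefore the number of nonzero entries in column $i$ of $B$. This number is one, so $B$ is monomial.

*Case 2: Some vertex $v$ has different multiplicities $m,m'\geq 1$ in two mixed edges.* By (3), $(q_v^j)^m=g$ and $(q_v^j)^{m'}=g'$, where $g=\sum_iB_{ji}(p_v^i)^m$ and $g'=\sum_iB'_{ji}(p_v^i)^{m'}$. Thus $g^{m'}=(g')^m$, and so $g$ and $g'$ involve the same variables. If they involve at least two variables, then both are squarefree, since they have two coprime partial derivatives. This forces $m=m'$, a contradiction. So $B$ is monomial.

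*Case 3: Each vertex $v$ has the same multiplicity $m_v$ in all mixed edges containing it.* Put $y_v=p_v^{[m_v]}$. The entry at a mixed edge on $\{u,v\}$ is $\langle y_u,y_v\rangle$. If $k=2m_v$, then the entry at the edge $v^k$ is $\langle y_v,y_v\rangle$. If all edges were of these two kinds, then applying a common orthogonal transformation to the vectors $y_v$ would give infinitely many equivalent realisations. So there is an edge $v^k$ with $m=m_v\ne k/2$. Note that $m<k$.

The equation of this edge is $\sum_j(q_v^j)^k=\sum_i(p_v^i)^k$. The coordinates of $y=y_v$ form a transcendence basis of $F_{\{v\}}$, and $q_v^{[m]}=By$. Differentiate twice with respect to $y$ and cancel the factor $k(k-m)/m^2$. This gives

$$B^\top\operatorname{diag}\big((q_v^j)^{k-2m}\big)B=\operatorname{diag}\big((p_v^i)^{k-2m}\big).$$

Taking determinants and then $m$-th powers gives

$$(\det B)^{2m}\prod_j(By)_j^{\,k-2m}=\prod_iy_i^{\,k-2m}.$$

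Since $k\neq 2m$, unique factorisation shows that $B$ is monomial. $\square$

## 8 Four Examples

Recall that adding a new vertex with $d$ incident edges, one of which may be a loop, preserves local completability [10, Lemma 2].

**Example 1.** Take two complete graphs with all loops, each on at least $d+1$ vertices, which share exactly $d-1$ vertices. Their union is locally completable, and stays so when an unshared vertex is deleted. It is not globally completable, by Lemma 9. So $d-2$ cannot be increased in Theorem 8(a).

**Example 2.** Let $t\ge d+1$ and $Z=S\cup T$, where $|S|=d-1$ and $|T|=t-d+1$. Put a loop at every vertex of $Z$, and join every vertex of $S$ to all other vertices of $Z$. For each $d$-subset of $Z$, add $d$ new vertices adjacent to exactly this subset.

The resulting graph is locally completable and the new vertices are redundant, so at most $t$ vertices are critical. After fewer than $d$ vertices are deleted, any two remaining vertices of $Z$ have a common neighbour, and each remaining new vertex has a neighbour. So the graph is $d$-connected.

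Fix $p|_S$. Each vertex of $T$ has two possible positions, which are mirror images in the span of $p(S)$. Each choice of positions is generic on $Z$, and so extends uniquely to the new vertices. Two distinct choices are congruent only when they are mirror images. Thus there are exactly $2^{t-d}$ completions, all realised over $\mathbb R$ when $p$ is real. Hence Theorem 8(b) fails for $d+1$ critical vertices, and any bound in Theorem 8(c) must grow exponentially with $t$.

**Example 3.** Consider a generic $(d+2)\times(d+2)$ matrix of rank $d$ in which only the last four diagonal entries are unknown. The Schur complement of its leading $(d-2)\times(d-2)$ block is a generic $4\times4$ matrix of rank two with unknown diagonal. The graph of this smaller problem is the cube, which is locally but not globally bicompletable in $\mathbb R^2$ [10, Example 1]. So $d+1$ cannot be increased in Theorem 12.

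**Example 4.** Let $G$ be the complete partite pattern of format $6\times3\times3$, and let $d=5$. The slices of a generic tensor of rank five in the first direction span a general five-dimensional space of $3\times3$ matrices. The Segre variety $\mathbb P^2\times\mathbb P^2$ has degree six. So this space contains exactly six rank one matrices up to scaling, and any five of them form a basis. The tensor therefore has exactly six decompositions over $\mathbb C$, and the same is true after one of the six slices is deleted.

Thus every vertex of $V_1$ is redundant, and $G$ is globally completable in rank one but not in rank five. Redundancy in one direction is therefore not enough in Theorem 13(i).

## 9 Concluding Remarks

We have not determined the largest number of completions of a $d$-connected locally completable graph with at most $t$ critical vertices when $t>d$. It lies between $2^{t-d}$ and $\delta(t,d)$.

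Theorem 7 concerns individual entries, while Theorems 12 and 13 assume that the whole pattern is locally completable. It would be interesting to have entrywise versions of the last two results. We also do not know whether global bicompletability is fixed-parameter tractable in $d$ and the number of critical columns alone.
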